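# Emission Management with an Irreversible Hidden State: Finite-State Approximation Uniformly in Time, and the Limits of Computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The emission that an enemy has registered from a sensor platform is hidden and, in the basic model, never decreases. We study finite partially observed Markov decision processes (POMDPs) with such an irreversible hidden state: the states are divided into $L$ levels, the level never falls, and moves within a level are determined by the state, action and observation. For these models we prove that the Bayesian filter can be replaced by a finite-state filter on a grid of mesh $1/R$. Under every policy, the error in the law of the entire infinite trajectory is $O(R^{-1}\ln^L R)$ in total variation. No ergodicity is assumed. Consequently, Lovejoy's approximation has an error bound independent of the horizon and discount factor, the optimal average cost can be approximated in exponential time, and zero-sum games on these models with public actions and observations have a uniform value. Two negative results mark the limits. If the hidden state can return to an earlier value, the average cost cannot be approximated by any algorithm, already for eight two-state platforms with joint actions and precedence constraints. Exact optimality of an action is undecidable for one discounted irreversible platform with three states.

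## I. INTRODUCTION

A platform that radiates its sensors gives information to the enemy. Krishnamurthy [1] models this by a hidden finite-state chain, the emission level impact (ELI), which the sensor manager sees only through noisy threat reports. Emission control (EMCON) is then a POMDP. In the basic model of [1] the ELI is cumulative and cannot decrease. A second model, offered there as an optional extension, lets countermeasures reduce it.

The algorithms of [1] leave two matters open. The grid approximation of Lovejoy [2] works well in the examples, but its usual error bounds deteriorate as the discount factor approaches one. The two-time scale controller treats an average cost as a limit of discounted costs, and sets aside the ergodicity conditions used to justify this. A cumulative ELI is not ergodic, and its filter need not forget. These are real difficulties, since no algorithm can approximate the optimal average cost of a general POMDP [5].

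This paper asks: when can the filter be replaced, for all time and under all policies, by a finite-state machine? We show that irreversibility of the hidden state suffices. The results are as follows. Throughout, the state, action and observation sets are finite and costs lie in $[0,1]$.

1) *Uniform approximation* (Section III). For irreversible platforms, rounding the filter to a grid gives a finite Markov decision process (MDP). Under every policy its infinite trajectories are close to the true ones in total variation. Platforms may be restless, several may radiate together, and their costs may be coupled.

2) *Algorithms* (Section IV). For irreversible platforms, Lovejoy's bounds converge uniformly in the horizon, and the optimal average cost can be approximated in exponential time. The normalized discounted cost approaches the average cost at rate $(1-\beta)\ln^L(1/(1-\beta))$. Section VI shows that the power $L$ is sharp and that the approximation problem is EXPTIME-hard.

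3) *An intelligent enemy* (Section IVD). If an opponent also acts, and both sides see all past actions and observations, the game on irreversible platforms has a uniform value. For general hidden states even the limit of the discounted values can fail to exist [15].

4) *A dichotomy* (Section VA). Fix a directed graph of permitted ELI transitions that contains all loops. The average cost of networks on this graph, with joint actions and precedence constraints, is approximable if and only if the graph has no other cycle. In this setting the choice between the two ELI models of [1] decides whether an algorithm exists.

5) *Exact solution* (Section VB). For a nondecreasing ELI with the three values low, medium and high, it is undecidable whether a given action is optimal for the discounted cost.

*Earlier work.* The standard error bounds for grid and point-based methods grow with the effective horizon [2, 3]. Yu and Bertsekas [4] prove convergence of grid methods for the average cost when that cost is constant and the differential cost is continuous. In general the limit of the discounted values exists [6], and finite memory suffices to approach it, but the memory has no computable bound [7].

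One group of approximable classes relies on forgetting, through revelation of the state [8] or a Doeblin condition [9]. A second group is closer to this paper:

- multiple-environment MDPs with parity objectives [10];
- posterior-deterministic POMDPs with reachability objectives [11], whose dynamics are our case $L=1$;
- hierarchical probabilistic automata [12], which are our case without observations.

Our definition combines those of [11] and [12]. Neither class contains a nondecreasing chain observed in noise. The idea of bounding the expected number of informative moves comes from games with an unknown but *fixed* parameter [13, 14]. The additional ingredient here is a potential that also charges for unobserved movement, at a price almost independent of the probability mass moved.

Small undecidable models have previously been obtained from the threshold problem for probabilistic automata, with more than three states [20]. Section VB uses the matrix encoding of words due to Paterson [21] with a different test. The registers in Section VA are related to those in the zero isolation problem of [22].

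## II. MULTI-PLATFORM PROBLEM

The following symbols are used throughout.

- $P$ is the number of platforms, and $N$ bounds the number of states of each.
- $s_k^{(p)}$ and $y_k^{(p)}$ are the hidden state and the observation of platform $p$ at time $k$.
- $u_k\in\mathcal U$ is the action of the sensor manager.
- $L$ is the number of levels and $\theta$ the resolution of the model; see Section IIB.
- $1/R$ is the grid mesh and $Z_k^{(p)}$ the rounded filter; see Section IIC.

We omit the superscript $p$ when one platform is under discussion.

### A. Platforms and Costs

The initial states of the platforms are independent, with known laws $x_0^{(p)}$. Given the current states and the action, the platforms move independently according to kernels

$$m_u(i;j,y)=\mathbf P(s_{k+1}=j,\ y_{k+1}=y\mid s_k=i,\ u_k=u).$$

Write $b_u(y\mid i)=\sum_j m_u(i;j,y)$. In [1], the action names the radiating platform. Its kernel is $a_{ij}b_{ijy}$, and the other platforms are frozen and unobserved. We allow any dependence on $u$. A single POMDP is the case $P=1$.

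A policy chooses actions from the past actions and observations, possibly at random. We allow *precedence constraints*: a nonempty set of permitted first actions and, for each action, a nonempty set of permitted successors.

The cost at time $k$ is $C_k=c(s_k^{(1)},\dots,s_k^{(P)},u_k)\in[0,1]$. The optimal discounted and average costs are

$$J_\beta=\inf_\mu\,(1-\beta)\sum_{k\ge0}\beta^k\,\mathbf E_\mu C_k,\qquad J=\inf_\mu\ \limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbf E_\mu C_k .$$

In statements about algorithms, all data are rational, and $c$ is given as a table or as a sum of single-platform tables.

### B. Irreversibility

DEFINITION *A platform is irreversible with $L$ levels if its states can be given levels $\ell(i)\in\{1,\dots,L\}$ such that, for every $i$, $u$ and $y$:*

*a) $m_u(i;j,y)>0$ implies $\ell(j)\ge\ell(i)$;*

*b) at most one $j$ has both $m_u(i;j,y)>0$ and $\ell(j)=\ell(i)$.*

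A nondecreasing ELI is irreversible with $\ell(i)=i$, whatever the observation model. The state may also contain an arbitrary fully observed component, or a fixed unknown parameter, without increasing $L$.

Let $\theta\in(0,1]$ be a lower bound, over all platforms, on the nonzero numbers of the form $m_u(i;j,y)$ or $|b_u(y\mid i)-b_u(y\mid i')|$. If all kernel entries are multiples of $1/q$, then $\theta=1/q$ will do.

### C. Information State and Rounded Filter

For a probability vector $x$ on the states of one platform, put

$$\sigma(y\mid x,u)=\sum_i x(i)\,b_u(y\mid i),\qquad T(x,u,y)(j)=\frac{\sum_i x(i)\,m_u(i;j,y)}{\sigma(y\mid x,u)}.$$

Set $T(x,u,y)=x$ if the denominator vanishes. The total variation distance is $d(x,x')=\frac12\|x-x'\|_1$.

Fix an integer $R\ge8$. The grid $\mathcal X_R$ consists of the probability vectors whose entries are multiples of $1/R$. To *round* $x$, draw $\xi$ uniformly from $[0,1)$ and define $Z\in\mathcal X_R$ by

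$$\sum_{j\le i}Z(j)=\frac1R\Big\lfloor \xi+R\sum_{j\le i}x(j)\Big\rfloor\quad\text{for all }i.$$

This is the Freudenthal interpolation of [2]. It satisfies

$$\mathbf E Z=x,\qquad d(x,Z)\le \frac N{2R},\qquad Z=x\ \text{ if }x\in\mathcal X_R. \tag{1}$$

The *rounded filter* of a platform starts from a rounding $Z_0$ of $x_0$. Thereafter $Z_{k+1}$ is a rounding of $T(Z_k,u_k,y_{k+1})$. All roundings use independent draws. A policy may consult the rounded filters, since this only amounts to extra randomization.

## III. FINITE-STATE APPROXIMATION UNIFORMLY IN TIME

We compare two systems. In the *true system*, the rounded filters run alongside the platforms of Section IIA.

The *grid system* has one further operation. Immediately after a vector $x$ is rounded to $Z$, the hidden state of that platform is passed through a kernel $Q$ satisfying

$$xQ=Z,\qquad \sum_i x(i)\,(1-Q(i,i))=d(x,Z). \tag{2}$$

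The maximal coupling of $x$ and $Z$ provides such a kernel.

Consider the grid system, given all past actions, observations and rounded filters. By induction on time, the hidden states are conditionally independent with laws $Z_k^{(p)}$. Hence observations have laws $\sigma(\cdot\mid Z_k^{(p)},u_k)$, and the conditional expected cost depends only on the rounded filters and the action. The rounded filters, together with the previous action, therefore form a finite, fully observed MDP. We call it the *grid MDP*.

The following is the main result.

THEOREM 1 *Suppose that every platform is irreversible with $L$ levels. Under any policy, the true system and the grid system can be coupled so that their hidden states, actions, observations and rounded filters agree at all times, except on an event of probability at most*

$$\varepsilon_R=\frac{12PN}{\theta R}\left(\frac{2N\ln R}{\theta}\right)^{L}. \tag{3}$$

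The proof shows that rounding is rarely needed. For one platform, call a pair $(z,u)$ *quiet* if, under $u$, no state in the support of $z$ can change level, and all states in that support have the same observation law.

At a quiet pair, each possible $y$ sends every state in the support to a single successor, and does so with the same probability for all these states. Thus $T(z,u,y)$ is the image of $z$ under a map of the state set. If $z$ is on the grid, so is this image, and rounding has no effect.

LEMMA 1 *Under the assumptions of Theorem 1, consider the grid system under any policy and from any initial grid points. For each platform, the expected number of times $k$ at which $(Z_k,u_k)$ is not quiet is at most*

$$M_R=\frac{8e}{\theta}\left(\frac{2N\ln R}{\theta}\right)^{L}.$$

PROOF Put $\gamma=1/\ln R\le1/2$ and $\Lambda=2N/(\gamma\theta)$. Define

$$\Phi(z)=\sum_i w_i\,z(i)^\gamma,\qquad w_i=\Lambda^{L-\ell(i)}.$$

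The function $\Phi$ is concave and takes values in $[0,N\Lambda^{L-1}]$. The choice of $\gamma$ gives

$$w_i\,z(i)^\gamma\ge R^{-\gamma}=1/e\qquad\text{if }z\in\mathcal X_R\text{ and }z(i)>0. \tag{4}$$

Fix $z\in\mathcal X_R$ and $u$, and abbreviate $\sigma(y)=\sigma(y\mid z,u)$. Subadditivity of $t\mapsto t^\gamma$ gives

$$\sum_y\sigma(y)\,\Phi(T(z,u,y))=\sum_{y,j}w_j\,\sigma(y)^{1-\gamma}\Big(\sum_i z(i)\,m_u(i;j,y)\Big)^{\gamma}\le\sum_i w_i\,z(i)^\gamma\,h_i, \tag{5}$$

where

$$h_i=\sum_{y,j}\frac{w_j}{w_i}\,\sigma(y)^{1-\gamma}\,m_u(i;j,y)^\gamma .$$

We bound $h_i$ for $i$ in the support of $z$. Let $\lambda_i$ be the probability that $i$ changes level under $u$.

By b), each $y$ contributes at most one term with $\ell(j)=\ell(i)$. The inequality $s^{1-\gamma}t^\gamma\le(1-\gamma)s+\gamma t$ shows that these terms sum to at most

$$(1-\gamma)+\gamma(1-\lambda_i)=1-\gamma\lambda_i .$$

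By a), all other nonzero terms have $\ell(j)>\ell(i)$, so $w_j/w_i\le1/\Lambda$. The same inequality shows that each such $j$ contributes at most $1/\Lambda$. These terms thus total at most $N/\Lambda=\gamma\theta/2$, and they are absent if $\lambda_i=0$. Since $\lambda_i>0$ implies $\lambda_i\ge\theta$, we obtain

$$h_i\le1\ \text{ always},\qquad h_i\le1-\gamma\theta/2\ \text{ if }\lambda_i>0. \tag{6}$$

Next suppose that $(z,u)$ is not quiet, but that $\lambda_i=0$ throughout the support. Two states in the support then give some observation $y^*$ probabilities that differ by at least $\theta$. One of them, say $i$, satisfies $|b_u(y^*\mid i)-\sigma(y^*)|\ge\theta/2$.

For $s,t\ge0$ and $\gamma\le1/2$, the weighted arithmetic–geometric mean inequality gives the refinement (see [27])

$$s^{1-\gamma}t^\gamma\le(1-2\gamma)s+2\gamma\sqrt{st}=(1-\gamma)s+\gamma t-\gamma(\sqrt s-\sqrt t)^2 .$$

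Also $(\sqrt s-\sqrt t)^2\ge(s-t)^2/4$ on $[0,1]$. Take $s=\sigma(y)$ and $t=b_u(y\mid i)$, and sum over $y$. This yields

$$h_i\le1-\gamma\theta^2/16. \tag{7}$$

By (1) and concavity, rounding does not increase the expectation of $\Phi$. Combining (4)–(7),

$$\mathbf E[\Phi(Z_{k+1})\mid\text{past},u_k]\le\Phi(Z_k)-\frac{\gamma\theta^2}{16e}\,\mathbf 1\{(Z_k,u_k)\text{ is not quiet}\}.$$

Here the past includes the observations and rounded filters of all platforms. Take expectations and sum over $k$. The expected number of pairs that are not quiet is at most $16eN\Lambda^{L-1}/(\gamma\theta^2)=M_R$. ∎

PROOF OF THEOREM 1 Drive both systems with the same random inputs. They agree until one of the kernels (2) alters a hidden state in the grid system.

Given the visible history, including the outcome of a rounding of $x$ to $Z$, the hidden state just before $Q$ is applied has law $x$. So that rounding causes an alteration with conditional probability $d(x,Z)$. This probability is zero after a quiet pair, and is at most $N/(2R)$ otherwise.

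Count the initial rounding of each platform and apply Lemma 1. The probability of any alteration is at most

$$P\,\frac N{2R}\,(1+M_R)\le\varepsilon_R. \qquad ∎$$

REMARK The filter need not forget, and the hidden state need not be learned. The proof uses only the fact that the filter, once on the grid, can seldom be pushed off it.

## IV. ALGORITHMS FOR LONG HORIZONS

All platforms in this section are irreversible with $L$ levels. We use the following facts about finite MDPs [18, chs. 6, 9]. Both the discounted and the average cost have optimal stationary deterministic policies. The optimal costs and such policies can be found by linear programming.

### A. Lovejoy's Bounds

Let $J^R_\beta$ and $J^R$ be the optimal costs of the grid MDP, averaged over the initial rounding.

COROLLARY 1 *For every $\beta\in(0,1)$,*

$$|J_\beta-J_\beta^R|\le\varepsilon_R,\qquad |J-J^R|\le\varepsilon_R .$$

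*For either criterion, apply an optimal stationary policy of the grid MDP to the rounded filters of the true system. The resulting finite-state controller is within $2\varepsilon_R$ of optimal.*

PROOF By Theorem 1, for every policy and every $k$, the two values of $\mathbf E C_k$ differ by at most $\varepsilon_R$. The same holds for discounted sums and upper limits of averages, and hence for their infima. Apply the bound once more to the optimal grid policy. ∎

The computations in [1] use Lovejoy's other bound, now called point-based value iteration. After each dynamic programming step it keeps, for each grid point, one linear function that is minimal there. It too has a horizon-free guarantee.

COROLLARY 2 *Let $P=1$, with no precedence constraints. Consider the cost $\sum_{k<n}a_k\mathbf EC_k$, where $a_k\ge0$ and $\sum_k a_k\le1$. Point-based value iteration on $\mathcal X_R$ overestimates the optimal cost by at most $2\varepsilon_R$, for every $n$ and every initial law.*

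PROOF Let $V_k$ and $\tilde V_k$ be the exact and point-based costs-to-go at stage $k$. Each is a minimum of cost vectors of policies, and these vectors have entries in $[0,1]$. So $e_k=\tilde V_k-V_k$ is nonnegative and is 2-Lipschitz for $d$.

At a grid point $z$, pruning loses nothing. If $u$ attains $V_k(z)$, then

$$e_k(z)\le\sum_y\sigma(y\mid z,u)\,e_{k+1}(T(z,u,y)).$$

Replacing a vector $x$ by its rounding $Z$ changes $e_{k+1}$ by at most $2d(x,Z)$. Iterate along the grid system under these actions, and use $e_n=0$. Then $e_0(x_0)$ is at most twice the expected sum of all rounding distances. The proof of Theorem 1 bounds that sum by $\varepsilon_R$. ∎

REMARK In the bandit model of [1], with additive costs, a passive platform is always quiet and its rounded filter is frozen. The grid MDP is then an ordinary on-going bandit [19], with at most $(R+1)^{N-1}$ states per platform. Its Gittins index rule is $2\varepsilon_R$-optimal, and one grid serves for every $\beta$.

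### B. Computing the Average Cost

COROLLARY 3 *Given a network of irreversible platforms and a rational $\varepsilon>0$, one can compute $J$ to within $\varepsilon$, together with a $2\varepsilon$-optimal finite-state controller, in time exponential in a polynomial of the input length.*

PROOF Since $\ln R\le 2L\,R^{1/(2L)}$, we have $\varepsilon_R\le\varepsilon$ as soon as

$$\sqrt R\ \ge\ \frac{12PN}{\theta\varepsilon}\Big(\frac{4NL}{\theta}\Big)^L .$$

We may assume $L\le N$, so such an $R$ has polynomially many digits. The grid MDP has at most $(|\mathcal U|+1)(R+1)^{PN}$ states and rational data. Solve it by linear programming and apply Corollary 1. ∎

### C. From Discounted to Average Cost

The next result justifies, at an explicit rate, the use of a discounted problem in place of an average cost problem.

THEOREM 2 *For every network of irreversible platforms with $L$ levels there is a constant $C$ such that*

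$$|J_\beta-J|\le C\,(1-\beta)\ln^L\frac{8}{1-\beta}\qquad\text{for all }\beta\in(0,1).$$

*For every $L$ there is a platform for which this order is attained as $\beta\to1$.*

PROOF The example is in Section VIA. For the bound, fix $R$ and a stationary deterministic policy of the grid MDP. This gives a finite Markov chain.

*Mark* a state of the chain if the action chosen there is not quiet for some platform. By Lemma 1, the expected number of visits to marked states is at most $PM_R$, from any starting state. Choose one representative in each recurrent class. Let $\tau$ be the time needed to reach a representative.

A step from an unmarked state replaces each rounded filter by its image under a map of the state set. Each possible transition from such a state has probability at least $\theta^P$. Compositions of maps are maps, so at most $S=(|\mathcal U|+1)N^{NP}$ states can be reached from a given state by these steps. The number $S$ does not depend on $R$.

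A shortest path to a marked state or a representative therefore has fewer than $S$ steps, and has probability at least $\theta^{PS}$. The expected time to reach such a state is at most $S\theta^{-PS}$. Restarting this estimate after each marked visit gives, from every state,

$$\mathbf E\tau\le H:=(PM_R+1)(S\theta^{-PS}+1).$$

Let $v$ be the normalized discounted cost of the chain. From any state, $v$ differs by at most $\mathbf E(1-\beta^\tau)\le(1-\beta)H$ from the expected value of $v$ at the representative reached.

On a recurrent class, the stationary mean of $v$ equals the average cost of the class. So the value of $v$ at the representative is within $(1-\beta)H$ of that average cost. It follows that the discounted and average costs of the policy differ by at most $2(1-\beta)H$.

Minimize over stationary policies and use Corollary 1:

$$|J_\beta-J|\le2\varepsilon_R+2(1-\beta)H.$$

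Taking $R=\lceil8/(1-\beta)\rceil$ gives the result. ∎

### D. An Intelligent Enemy

Now let the action be a pair, chosen simultaneously by the sensor manager and an enemy who wants the cost to be large. Both see all past actions and observations, and neither sees the hidden states. There are no precedence constraints.

A player *guarantees* a number if, for every $\eta>0$, some strategy secures it to within $\eta$. The strategy must do so against every opposing strategy, in the expected average cost of the first $n$ steps, for all sufficiently large $n$ (uniformly in the opposing strategy). A number that both players guarantee is the *uniform value*.

Every finite, fully observed stochastic game has a uniform value [16], and this value can be approximated to any accuracy by an algorithm [17].

THEOREM 3 *If the platforms are irreversible, the game above has a uniform value, and an algorithm approximates it to any prescribed accuracy.*

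PROOF The grid system defines a finite stochastic game whose state consists of the rounded filters and the latest observations. Let $v_R$ be its uniform value, averaged over the initial rounding.

In the true game, the manager runs the rounded filters with private randomness. It plays a strategy that secures $v_R+\eta$ in the finite game. Every enemy strategy in the true game is also a strategy in the finite game, one that ignores the filters. The two strategies together form a policy in the sense of Theorem 1. So the manager secures $v_R+\eta+\varepsilon_R$ in the true game.

Running its own private filters, the enemy similarly secures $v_R-\eta-\varepsilon_R$. Since $\eta$ is arbitrary and $\varepsilon_R\to0$, the uniform value exists and lies within $\varepsilon_R$ of $v_R$. ∎

## V. WHAT CANNOT BE COMPUTED

### A. Decreasing ELI

Let $G$ be a finite directed graph with a loop at every vertex. A *network on $G$* is a network as in Section IIA in which every possible transition of every platform follows an edge of $G$.

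THEOREM 4 *If $G$ has no cycle other than its loops, an algorithm approximates $J$ to any accuracy for all networks on $G$. If $G$ has another cycle, no algorithm distinguishes $J=0$ from $J\ge1/16$ for networks on $G$, even when $P=8$ and costs are additive.*

The hard instances use precedence constraints and actions that affect several platforms at once. They are not bandit problems.

PROOF In the first case, a topological order of $G$ supplies the levels, and Corollary 3 applies.

In the second case we reduce from the halting problem for a deterministic two-counter machine started with both counters zero. This problem is undecidable [23].

*Step 1: a program with inexact tests.* We build a nondeterministic program on eight integer registers, all initially zero. It is a finite graph with an entry and an exit. Each edge either adds a fixed integer vector to the registers or *tests* one register. A test does not block or change anything. A run is a path from entry to exit, and it is *valid* if every tested register is positive when tested. We arrange the following two properties.

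(H) If the machine halts, there is an $n$ such that, for every integer $K\ge1$, some run has $n$ tests and all its tested and final register values are at least $K$.

(N) If the machine does not halt, no run is valid.

The program has four variables: $v_1,v_2$ for the counters, a unit $g$, and a scratch variable $h$. It opens with a loop, executed some number $K\ge1$ of times, that adds 1 to every register and adds 30 to $g$. For each variable $v$, two registers hold $K+v$ and $K-v$.

To *check* $v$, test both its registers. In a valid run this forces $|v|<K$. To *pour* $v$, run a loop any number of times and then check $v$. Each pass of the loop subtracts 1 from $v$ and adds stated constants to other variables.

A machine transition changes the counters by $(\delta_1,\delta_2)\in\{-1,0,1\}^2$, and may require one counter to be zero. The program guesses the next transition and does the following.

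1. If counter $i$ must be zero, check $v_i$.
2. For $i=1,2$, pour $v_i$, adding 1 to $h$ per pass. Then pour $h$, adding 2 to $v_i$ per pass.
3. Pour $g$, adding 1 to $h$ per pass. Then pour $h$, adding 2 to $g$ and $2\delta_i$ to each $v_i$ per pass.
4. Test $K+v_1$ and $K+v_2$.

From the halting state, the program decreases $v_1$, $v_2$ and $g$ by arbitrary amounts and exits.

If the machine halts, follow its computation and empty each poured variable exactly. After $t$ transitions we have $g=30K\,2^t$, and $v_i$ equals $g$ times counter $i$. Set all variables to zero at the end. This proves (H).

For (N), consider a valid run. Before each pair of pours, $|h|<K$. Suppose the first pour leaves $r_1$ in its variable and the second leaves $r_2$ in $h$, so that $|r_1|,|r_2|<K$. If the variable held $v$ and the scratch variable held $h_0$, the second loop makes $v+h_0-r_1-r_2$ passes. The variable ends at $2v+2h_0-r_1-2r_2$. Thus one transition gives

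$$g'=2g+f,\qquad v_i'=2v_i+2\delta_i g+f_i,\qquad |f|<5K,\quad|f_i|<11K .$$

Let $\alpha_{i,t}$ be the sum of the first $t$ guessed values of $\delta_i$, so $|\alpha_{i,t}|\le t$. Put $E_{i,t}=v_{i,t}-\alpha_{i,t}\,g_t$. Then $E_{i,0}=0$ and

$$E_{i,t+1}=2E_{i,t}+f_i-\alpha_{i,t+1}f .$$

Consequently

$$|E_{i,t}|\le2^tK\sum_{s\ge1}\frac{11+5s}{2^s}=21K\,2^t,\qquad g_t\ge(30K-5K)\,2^t .$$

In particular $g_t>K+|E_{i,t}|$. A successful check of $v_i$ therefore forces the integer $\alpha_{i,t}$ to be zero. A successful test of $K+v_i$ forces $\alpha_{i,t}\ge0$. So the guessed transitions form the true computation, and the machine halts. This proves (N).

*Step 2: platforms.* Choose an edge of $G$ on a cycle that is not a loop, and call its ends `low` and `high`. Use one platform for each register. Let $\omega_p$ be the posterior odds of `high` against `low` for platform $p$. There are three kinds of action.

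*Reset* is a forced sequence of actions that give no information. It carries every ELI along the cycle to `low`, and then moves each ELI to `high` with probability $1/2$. Afterwards all odds equal 1.

*Hold* changes nothing and gives no information.

Each *program edge* is an action under which every platform reports `ok` or `fail`. Let $\kappa>0$ be a sufficiently small rational. The `ok` transitions are as follows.

- If the edge adds $\Delta$ to register $p$, platform $p$ stays `low` with probability $\kappa2^{\Delta}$, and stays `high` with probability $\kappa$. This multiplies $\omega_p$ by $2^{-\Delta}$. A register that the edge neither changes nor tests is treated with $\Delta=0$.
- If the edge tests register $p$, each of the moves `low`→`low`, `low`→`high` and `high`→`high` has probability $\kappa$. This adds 1 to $\omega_p$.

With the remaining probability the platform goes to `high` and reports `fail`. Its odds are then infinite until the next reset.

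The precedence constraints require a reset first. After a reset, the manager follows the program graph *backward* from its exit. It may hold only after reaching the entry, and may then go on holding. It may begin a new reset after any program edge or hold. Holding costs the fraction of platforms that are `high`, and every other action costs 1.

Suppose a run is played backward and all reports are `ok`. Composing the updates of the odds gives

$$\omega_p=2^{-(\text{final value of register }p)}+\sum_{\text{tests of }p}2^{-(\text{tested value})}. \tag{8}$$

If the machine halts, repeat the run given by (H), resetting after each attempt that contains a failure. When an attempt succeeds, hold forever. This happens eventually with probability one. By (8), the average cost is at most $(n+1)2^{-K}$. Since $K$ is arbitrary, $J=0$.

If the machine does not halt, consider any time at which the manager holds. Either a platform has failed since the last reset, or (N) and (8) give $\omega_p\ge1$ for some $p$. In both cases the conditional expected cost is at least $1/16$. Hence $J\ge1/16$. ∎

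### B. Exact Optimality with Three Hidden States

Irreversibility makes approximation possible. It does not make exact solution possible.

THEOREM 5 *Fix a rational $\beta\in(0,1)$. For a single platform with three states, a nondecreasing ELI and three actions, it is undecidable whether a given first action is optimal for the discounted cost. No precedence constraints are needed, and the actions do not affect the ELI.*

PROOF We use the modified Post correspondence problem [24], with words reversed. The input consists of pairs $(\varphi_i,\psi_i)$, $0\le i\le t$, of nonempty words in the digits 1 and 2. It is undecidable whether there are $n\ge0$ and $i_1,\dots,i_n\in\{1,\dots,t\}$ for which the words

$$\varphi=\varphi_{i_n}\cdots\varphi_{i_1}\varphi_0,\qquad \psi=\psi_{i_n}\cdots\psi_{i_1}\psi_0$$

are equal.

Write $[w]$ for the decimal fraction $0.w$, and let $\kappa=1/(3t+6)$. For an observation $y$, let $M_y$ be the matrix of the probabilities $m(i;j,y)$. For $i=1,\dots,t$, put

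$$M_i=\kappa\begin{bmatrix}1&[\varphi_i]&[\psi_i]\\0&10^{-|\varphi_i|}&0\\0&0&10^{-|\psi_i|}\end{bmatrix}.$$

Two further observations, $+$ and $-$, can be emitted only from state 1. The first rows of their matrices are

$$\alpha_+=\kappa\,(1,\,[\varphi_07],\,[\psi_06]),\qquad\alpha_-=\kappa\,(1,\,[\varphi_05],\,[\psi_06]),$$

where a digit is appended to each word. With the remaining probability, each state stays where it is and emits a symbol naming itself. All the matrices are upper triangular. The initial state is 1.

Action 1 costs $1/2$ in every state. Action 2 costs $1/2$, $0$ and $1$ in states 1, 2 and 3. Action 3 is the same as action 1, except that it reports $+$ and $-$ by one common symbol.

Action 3 only withholds information, so the optimal cost can be attained without it. The best choice between actions 1 and 2 is myopic. For a nonnegative row vector $\alpha$, let $f(\alpha)=\alpha(2)-\alpha(3)$. Up to a positive constant factor, the optimal saving relative to always using action 1 is

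$$W(\alpha)=\sum_{w}\beta^{|w|}\max\{0,f(\alpha M_w)\}.$$

The sum runs over all finite observation words $w$, and $M_w$ is the corresponding product of matrices.

At time zero, actions 1 and 2 are equivalent. So action 3 is optimal there if and only if

$$W(\alpha_++\alpha_-)=W(\alpha_+)+W(\alpha_-).$$

Each term of $W$ is subadditive. Equality therefore fails exactly when some $w$ gives $f(\alpha_+M_w)$ and $f(\alpha_-M_w)$ strictly opposite signs.

If $w$ contains a symbol outside $\{1,\dots,t\}$, then $M_w$ has a nonnegative factor with a single nonzero row. The vectors $\alpha_\pm M_w$ are then nonnegative multiples of one vector, and opposite signs are impossible.

If $w=i_1\cdots i_n$, the two numbers are $\kappa^{n+1}([\varphi7]-[\psi6])$ and $\kappa^{n+1}([\varphi5]-[\psi6])$. They have strictly opposite signs if and only if

$$[\varphi5]<[\psi6]<[\varphi7].$$

This requires the decimal expansion of $[\psi6]$ to begin with $\varphi5$ or $\varphi6$. Its only digit above 2 is the final 6, so $\varphi=\psi$. Conversely, $\varphi=\psi$ gives both strict inequalities.

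Thus action 3 is optimal exactly when the correspondence problem has no solution. ∎

## VI. EXAMPLES

### A. The Power of the Logarithm in Theorem 2

Take states $1,\dots,L$ with $\ell(i)=i$, and three further states `safe`, `lost` and `done` at level $L$. The initial state is 1 or `safe`, with equal probabilities. The cost is 0 in `done` and 1 elsewhere.

Action $i\in\{1,\dots,L\}$ sends the states $i+1,\dots,L$ to `lost`. It advances state $i$ with probability $1/2$. For $i<L$, the advance is to $i+1$ and is unobserved. For $i=L$, the advance is to `safe` and produces an alarm. The action *stop* sends `safe` to `done`, and sends $1,\dots,L$ to `lost`. Nothing else moves or is observed. This platform is irreversible with $L$ levels.

Define action words by $W_{L+1}=\emptyset$ and $W_i=(i\,W_{i+1})^q$. Playing $W_1$ and then stopping loses the platform with probability at most $L2^{-q}$. Hence $J=0$.

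We claim the following, for small $\eta$ and some $c_i>0$. If a word in the actions $i,\dots,L$ carries state $i$ to `safe` with probability at least $1-\eta$, then its length is at least $c_i\ln^{L-i+1}(1/\eta)$.

Such a word must contain action $i$ at least $\log_2(1/\eta)$ times, which proves the claim for $i=L$. For $i<L$, the $j$th use of action $i$ puts mass $2^{-j}$ on state $i+1$. Any of this mass that is not safe by the next use of action $i$, or by the end of the word, never becomes safe. For each $j\le\frac12\log_2(1/\eta)$, the intervening subword must therefore succeed with probability at least $1-\sqrt\eta$. The claim follows by downward induction on $i$.

It suffices to consider deterministic policies. Let $n$ be the length of the word that such a policy plays before its first stop when no alarm occurs. Put $\eta=\sqrt{1-\beta}$.

If this word fails from state 1 with probability greater than $\eta$, the cost is at least $\eta/2$. Otherwise $n\ge c_1\ln^L(1/\eta)$, and the initial state `safe` alone contributes at least $(1-\beta^n)/2$. In both cases, for $\beta$ near one and some $c>0$,

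$$J_\beta-J\ge c\,(1-\beta)\ln^L\frac1{1-\beta}.$$

This completes the proof of Theorem 2.

### B. Exponential Time in Corollary 3

Approximating $J$ is EXPTIME-hard already for $P=L=1$. We use the standard device of hiding the position of one tape cell [26].

Every language in EXPTIME is decided by an alternating machine that uses polynomially many tape cells, say $n$, and halts on every branch [25]. The hidden state records the control state, the head position, a uniformly chosen cell number $i$, and the content of cell $i$. There is one further state, which is absorbing and has cost 1. All other states have cost 0.

An action states the symbol under the head and makes any existential choice. The observation is a fair coin, which makes any universal choice. Rejection leads to the absorbing state, as does a false statement made while the head is on cell $i$. Acceptance restarts the machine with the same $i$. The next state is determined by the state, action and observation, so $L=1$.

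If the machine accepts, truthful play of a winning strategy gives $J=0$. If it rejects, then in each truthful run the coins can force rejection, with probability bounded away from zero. So with probability one the manager eventually meets a rejection or makes a first false statement. The actions and coins are independent of $i$. Absorption therefore has probability at least $1/n$, and $J\ge1/n$.

## VII. CONCLUSION

For finite models with an irreversible hidden state, one finite grid approximates the system for all time and under all policies. This gives horizon-free guarantees for the approximation used in [1], an algorithm for the average cost, a sharp rate for the discounted approximation to that cost, and a uniform value against an equally informed enemy. Irreversibility is also the exact boundary of approximability among networks defined by a transition graph with all loops, when joint actions and precedence constraints are allowed.

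Three questions remain open here. Theorem 4 does not settle the case of reversible platforms without precedence constraints. Theorem 5 does not cover two hidden states, or the Gittins index itself. Theorem 3 does not cover an enemy who knows the ELI while the sensor manager does not.
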